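# A SHORT PROOF OF THE POWER PENALTY ERROR BOUND FOR ξ-MONOTONE MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Huang bounded the error of the power penalty method for a continuous, $\xi$-monotone mixed complementarity problem (MiCP) by $C\lambda^{-k/\xi}$, where $\lambda$ is the penalty parameter, $k$ is the power parameter and $C$ is explicit. This paper gives a short proof of their bound with the same constant. An explicit shift of the exact solution makes the penalty term equal to the exact multiplier, and the bound then follows because the penalty function is nonincreasing and nonnegative. Neither an estimate of the constraint violation nor Hölder's or Young's inequality is needed. The same inequality gives their bound for linearly constrained variational inequalities with a $\xi$-monotone mapping, without a rank condition or a bounded multiplier set.

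*Mathematics Subject Classification.* Primary: 90C33; Secondary: 65K15, 90B20.

*Key words and phrases.* Mixed complementarity problem, variational inequality, power penalty method, error bound, shifted penalty.

## 1. Introduction

Equilibrium models with sign constraints commonly take the form of a variational inequality (VI) or a mixed complementarity problem (MiCP); see [3] for the general theory. The power penalty method replaces such a problem by a system of equations in which a violation $v\ge 0$ of a sign constraint is opposed by the term $\lambda v^{1/k}$.

The method was analyzed for linear complementarity problems in [12, 10], and for $\xi$-monotone nonlinear and mixed problems by Huang and Wang [4, 5]. Bounded problems are treated in [11], and a differentiable variant under a uniform $\xi$-$P$ condition in [9]. For a continuous, $\xi$-monotone MiCP, Chen and Huang [1, Theorem 2.3] obtained the error bound $C\lambda^{-k/\xi}$ with $C$ given explicitly in terms of the solution. They extended it to linearly constrained VIs in [1, Theorem 3.4].

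The proof in [1] has two stages. The first rewrites the MiCP as a VI, splits the penalized solution into positive and negative parts, tests the penalty equation against two vectors, and bounds the constraint violation by Hölder's inequality. The second inserts that bound into the monotonicity inequality. A more direct computation is known for $k=1$. In their study of contact problems, Chouly and Hild [2, Section 3.3] expand the product of the solution error and the multiplier error into four terms. They reduce these to an expression in the constraint violation, complete a square, and apply Young's inequality. Both arguments pass through the constraint violation.

In this work we start from the same product, but compare the penalized solution with a shifted copy of the exact solution. The estimate then consists of one identity and two sign conditions, and it covers all $k>0$ at once. The shift itself is classical. It underlies Powell's method of multipliers [7], its version for inequality constraints [8], and its nonquadratic extensions [6]. Our contribution is to use it as a comparison point for the *unshifted* power penalty equation, a use that we have not seen elsewhere. The rate and the constant are those of [1].

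Section 2 proves the bound for the MiCP, and Section 3 deduces the bound for linearly constrained VIs. Section 4 records a consequence for traffic assignment, and Section 5 concludes.

## 2. The power penalty method for the MiCP

### 2.1. The penalty method

Vector inequalities and powers are taken componentwise, and $[v]_\pm=\max\{\pm v,0\}$. We write $z=(x,y)\in\mathbb R^m\times\mathbb R^n$. Given $G:\mathbb R^{m+n}\to\mathbb R^m$ and $H:\mathbb R^{m+n}\to\mathbb R^n$, let $\Phi=(G,H)$.

**Problem 1** (the MiCP). Find $z^*=(x^*,y^*)$ such that

$$
G(z^*)=0,\qquad y^*\ge 0,\qquad H(z^*)\ge 0,\qquad (y^*)^TH(z^*)=0. \tag{1}
$$

For $k>0$ and $\lambda>0$, define the penalty function $P(y)=\lambda[y]_-^{1/k}$.

**Problem 2** (the power penalty equation). Find $z_\lambda=(x_\lambda,y_\lambda)$ such that

$$
G(z_\lambda)=0,\qquad H(z_\lambda)=P(y_\lambda). \tag{2}
$$

The scalar function $t\mapsto\lambda[t]_-^{1/k}$ is nonnegative and nonincreasing. Hence, for all $y,y'\in\mathbb R^n$,

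$$
P(y)\ge 0,\qquad (y-y')^T\big(P(y)-P(y')\big)\le 0. \tag{3}
$$

**Definition 2.1.** Let $\xi>1$ and $\alpha>0$. A mapping $F$ is *$\xi$-monotone* on a set $K$, with constant $\alpha$, if

$$
(a-a')^T\big(F(a)-F(a')\big)\ge\alpha\|a-a'\|_2^\xi\qquad\text{for all }a,a'\in K .
$$

This includes the range $1<\xi\le2$ considered in [1]. Recall that $VI(K,F)$ asks for $a^*\in K$ with $(a-a^*)^TF(a^*)\ge0$ for all $a\in K$.

**Proposition 1** ([3, Theorem 2.3.3]). *If $K$ is a nonempty closed convex subset of a Euclidean space and $F$ is continuous and $\xi$-monotone on $K$, then $VI(K,F)$ has exactly one solution.*

Problem 1 is $VI(\mathbb R^m\times\mathbb R^n_+,\Phi)$, and Problem 2 is $VI(\mathbb R^{m+n},\Phi-(0,P))$. By (3), subtracting $(0,P)$ preserves $\xi$-monotonicity. So, as noted in [1], both problems are uniquely solvable when $\Phi$ is continuous and $\xi$-monotone on $\mathbb R^{m+n}$. Proposition 1 serves only to supply solutions and plays no part in the estimates below.

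### 2.2. Convergence analysis

The second assertion of the following theorem is [1, Theorem 2.3].

**Theorem 2.2.** *Let $k,\lambda>0$, let $z^*$ solve (1), and let $z_\lambda$ solve (2). Then, with no assumption on $\Phi$,*

$$
(z_\lambda-z^*)^T\big(\Phi(z_\lambda)-\Phi(z^*)\big)\le\frac{\|H(z^*)\|_{1+k}^{1+k}}{\lambda^k}. \tag{4}
$$

*In particular, if $\Phi$ is $\xi$-monotone on $\mathbb R^{m+n}$ with constant $\alpha$, then*

$$
\|z_\lambda-z^*\|_2\le\frac{C}{\lambda^{k/\xi}},\qquad C=\frac{1}{\alpha^{1/\xi}}\,\|H(z^*)\|_{1+k}^{(1+k)/\xi}. \tag{5}
$$

*Proof.* Put $h=H(z^*)$ and $d=(h/\lambda)^k$. By (1), the vectors $y^*$ and $d$ are nonnegative and have disjoint supports. Thus $[y^*-d]_-=d$, that is,

$$
P(y^*-d)=h. \tag{6}
$$

Since $G$ vanishes at $z_\lambda$ and $z^*$, the left side of (4) equals

$$
(y_\lambda-y^*)^T\big(P(y_\lambda)-h\big)\;\le\; d^T\big(h-P(y_\lambda)\big)\;\le\; d^Th\;=\;\frac{\|h\|_{1+k}^{1+k}}{\lambda^k}.
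$$

The first inequality is (3) at the points $y_\lambda$ and $y^*-d$, in view of (6). The second holds because $d\ge0$ and $P(y_\lambda)\ge0$. This proves (4). If $\Phi$ is $\xi$-monotone, the left side of (4) is at least $\alpha\|z_\lambda-z^*\|_2^\xi$, which gives (5). $\square$

**Remark 1.** For $k=1$, identity (6) reads $h=[h-\lambda y^*]_+$, the fixed point equation of the multiplier update in [8].

**Remark 2.** The form of the penalty enters only through the formula for $d$. Suppose instead that $P$ applies to each component a nonincreasing function $\varphi:\mathbb R\to[0,\infty)$ that vanishes on $[0,\infty)$. Suppose also that there is $d\ge0$ with $\varphi(-d_i)=h_i$ for all $i$, and take $d_i=0$ when $h_i=0$. Then (3) and (6) still hold, and the same proof bounds the left side of (4) by $d^Th$.

Chen and Huang also use their estimate of the constraint violation to show that limits of penalized solutions solve a continuous, monotone, solvable MiCP [1, Theorem 2.4]. This result can be obtained without that estimate as well, and continuity is the only assumption needed on $\Phi$.

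**Theorem 2.3.** *Let $\Phi$ be continuous and fix $k>0$. Suppose that $z_j=(x_j,y_j)$ solves (2) with $\lambda=\lambda_j$, that $\lambda_j\to\infty$, and that $z_j\to z_\infty$. Then $z_\infty$ solves (1).*

*Proof.* By (2),

$$
G(z_j)=0,\qquad H(z_j)\ge0,\qquad [y_j]_+^TH(z_j)=0,\qquad [y_j]_-=\big(H(z_j)/\lambda_j\big)^k .
$$

Let $j\to\infty$. Since $H(z_j)\to H(z_\infty)$, the last relation gives $y_\infty\ge0$. The first three give the remaining conditions in (1). $\square$

## 3. The power penalty method for linearly constrained VIs

Let $F:\mathbb R^n\to\mathbb R^n$, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $K=\{x:Ax=b,\ x\ge0\}$. By linear programming duality [3, Proposition 1.2.1], $x^*$ solves $VI(K,F)$ if and only if some $u^*\in\mathbb R^m$ satisfies

$$
Ax^*=b,\qquad 0\le x^*\perp F(x^*)-A^Tu^*\ge0. \tag{7}
$$

Let $U$ be the set of all such multipliers $u^*$.

**Problem 3.** Find $(u_\lambda,x_\lambda)\in\mathbb R^m\times\mathbb R^n$ such that

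$$
Ax_\lambda=b,\qquad F(x_\lambda)-A^Tu_\lambda=P(x_\lambda). \tag{8}
$$

Suppose that $K\ne\emptyset$ and that $F$ is continuous and $\xi$-monotone on $\mathbb R^n$. Then Proposition 1 supplies a unique $x^*$. It also supplies a unique $x_\lambda$, because (8) holds for some $u_\lambda$ exactly when $x_\lambda$ solves $VI(\{x:Ax=b\},F-P)$.

**Theorem 3.1.** *Let $k,\lambda>0$, let $x^*$ solve $VI(K,F)$, and let $(u_\lambda,x_\lambda)$ solve (8). Then, for every $u^*\in U$,*

$$
(x_\lambda-x^*)^T\big(F(x_\lambda)-F(x^*)\big)\le\frac{\|F(x^*)-A^Tu^*\|_{1+k}^{1+k}}{\lambda^k}. \tag{9}
$$

*In particular, if $F$ is $\xi$-monotone on $\mathbb R^n$ with constant $\alpha$, then*

$$
\|x_\lambda-x^*\|_2\le\frac{C}{\lambda^{k/\xi}},\qquad C=\frac1{\alpha^{1/\xi}}\,\inf_{u^*\in U}\|F(x^*)-A^Tu^*\|_{1+k}^{(1+k)/\xi}. \tag{10}
$$

*Proof.* Systems (7) and (8) are Problems 1 and 2 for $\Phi(u,x)=(Ax-b,\ F(x)-A^Tu)$, with $u$ as the free variable. Since $A(x_\lambda-x^*)=0$, the terms containing $A$ drop out of the left side of (4), and (4) becomes (9). For (10), apply $\xi$-monotonicity and take the infimum over $U$. $\square$

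**Remark 3.** The proof of [1, Theorem 3.4] establishes (10) with a maximum over $U$ in place of the infimum, assuming that $A$ has full row rank and $U$ is bounded. Theorem 3.1 contains that estimate and needs neither assumption.

## 4. Application to the traffic assignment problem

In the route-based model of [1, Section 4], $x$ is the vector of route flows, $A$ is the incidence matrix between origin-destination pairs and routes, and $b>0$ lists the demands. The link flows are $f=\Delta x$, where $\Delta$ is the link-route incidence matrix. If $c$ is the link cost mapping, the route costs are $F(x)=\Delta^Tc(\Delta x)$.

When $\Delta$ has a nontrivial kernel, $F$ is not $\xi$-monotone on $\mathbb R^n$, so (10) does not apply. Inequality (9) still does.

**Corollary 4.1.** *Let $x^*$ solve $VI(K,F)$ and let $(u_\lambda,x_\lambda)$ solve (8). Put $f^*=\Delta x^*$ and $f_\lambda=\Delta x_\lambda$, and assume that $c$ is $\xi$-monotone with constant $\alpha$ on a set containing both. Let $e_r$ be the amount by which the cost of route $r$ at $x^*$ exceeds the least cost of a route for the same origin-destination pair. Then*

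$$
\alpha\|f_\lambda-f^*\|_2^\xi\le\lambda^{-k}\sum_r e_r^{1+k}.
$$

*Proof.* Every pair has a route with positive flow. By (7), the components of $u^*$ are therefore the least route costs, and $F(x^*)-A^Tu^*=e$. The left side of (9) equals $(f_\lambda-f^*)^T\big(c(f_\lambda)-c(f^*)\big)$, which is at least $\alpha\|f_\lambda-f^*\|_2^\xi$. $\square$

## 5. Conclusions

The error bounds of Chen and Huang for $\xi$-monotone MiCPs and linearly constrained VIs both follow from inequality (4), which holds for an arbitrary mapping. Its proof uses only the sign conditions (3) and the fact that the exact multiplier is the value of the penalty function at a shift of the exact solution. The factor $\lambda^{-k}$ is the size of that shift.
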